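# Mathematical Programs with a Randomly Translated Low-Dimensional Reverse Convex Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem $\min\{f(x): x\in G,\ T(x)+u\notin \operatorname{int}D\}$, where $G$ is compact, $f$ is lower semicontinuous, $T:G\to[-R,R]^k$ is continuous, $D\subseteq\mathbb R^k$ is closed and convex, $k\ge2$ is fixed, and $u\in[-\sigma,\sigma]^k$ with $0<\sigma\le R$. Work is measured by the number of subproblems in which the reverse convex constraint is replaced by one linear inequality on $T(x)$. For $k=2$, Thach, Burkard and Oettli showed that finitely many subproblems suffice if the constraint is relaxed by $\varepsilon>0$. In the worst case their number must be of order $(R/\varepsilon)^{(k-1)/2}$. We give a deterministic method, correct for every $u$, whose mean number of subproblems over $u$ is $O((R/\sigma)^{(k-1)/2}\log(2+\sigma/\varepsilon))$. For almost every $u$ the relaxation can be dropped. An exactly feasible $\eta$-optimal point is found with $F/\eta$ in place of $\sigma/\varepsilon$, where $F$ is the oscillation of $f$. If $f(G)$ is finite and the subproblems are solved exactly, an exact optimum is found with $|f(G)|$ in its place. For small $\sigma/R$ these bounds are optimal, up to a factor depending on $k$, among methods that use only such subproblems and are correct for every $u$.

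**Key words.** Reverse convex program, global optimization, branch and bound, smoothed analysis.

## 1. Introduction

Programs with a reverse convex constraint have been a basic model of global optimization since the work of Hillestad & Jacobsen [8] and Tuy [20]. Their difficulty depends strongly on the dimension in which the nonconvexity occurs. We consider the family

$$\min\{f(x): x\in G,\ T(x)+u\notin\operatorname{int}D\},\tag{$P_u$}$$

where $G\subseteq\mathbb R^n$ is compact and nonempty, $f:G\to\mathbb R$ is lower semicontinuous, $T:G\to\mathbb R^k$ is continuous, and $D\subseteq\mathbb R^k$ is closed and convex. The dimension $k\ge2$ is fixed. We suppose that numbers $0<\sigma\le R$ are known with

$$T(G)\subseteq[-R,R]^k,\qquad u\in Q_\sigma:=[-\sigma,\sigma]^k .$$

The set $D$ and the vector $u$ are given. The data $G,f,T$ are accessed only by solving subproblems

$$\min\{f(x):x\in G,\ \langle t,T(x)\rangle\ge\alpha\}.\tag{1.1}$$

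Thach, Burkard & Oettli [19] introduced this setting for $k=2$ and $u=0$. They reduced the problem to quasiconcave minimization in the plane. They then proved that an outer approximation method stops after finitely many subproblems, with an error $\eta\ge0$ in the objective and a positive tolerance $\varepsilon$ in the constraint. No bound on the number of subproblems is given there.

The polytopal approximations of Dudley [4] and Bronshteyn & Ivanov [3] yield the bound $O((R/\varepsilon)^{(k-1)/2})$, and this order cannot be improved in the worst case. The approximation schemes for related low-rank problems likewise have bounds that are powers of $1/\varepsilon$ (see, e.g., Vavasis [21], Goyal & Ravi [7], Mittal & Schulz [13]). Special methods exist for linear data (Pferschy & Tuy [14]), but a constraint on the product of two linear functions already makes linear programming NP-hard (Matsui [12]).

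Better behaviour is known under two kinds of additional hypotheses. For smooth problems with nondegenerate minimizers, branch and bound with second-order bounds keeps a bounded number of boxes at each scale (Du & Kearfott [5], Kannan & Barton [9]). Nondegeneracy is generic for smooth data (Spingarn & Rockafellar [18]), but the bound depends on the conditioning of the instance. Smoothed analysis in the sense of Spielman & Teng [17] gives uniform bounds. Kelner & Nikolova [10] carried it out for low-rank quasiconcave minimization over integral polytopes, under a random rotation of the objective. Beier & Vöcking [2] and Röglin & Teng [16] treat discrete problems in which all coefficients of certain linear functions are perturbed.

Our purpose is to show that averaging over the $k$ numbers $u_1,\dots,u_k$ is enough. No smoothness, convexity, linearity or integrality of $G,f,T$ is needed. Put $F=\sup_G f-\min_G f$ and

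$$m=\min\{\sigma/\varepsilon,\ F/\eta,\ |f(G)|\},\tag{1.2}$$

where a quotient with denominator zero is $+\infty$. We give a method whose number of subproblems, averaged over $u\in Q_\sigma$, is

$$O\big((R/\sigma)^{(k-1)/2}\log(2+m)\big),\tag{1.3}$$

with a constant depending only on $k$. Thus the dependence on the accuracy becomes logarithmic, and $\varepsilon=0$ is allowed. In its $j$-th iteration the method solves subproblems with an error of order $\eta/j^2$, and exactly if $\eta=0$. It also retains the worst-case bound $O((R/\varepsilon)^{(k-1)/2})$ for every single $u$. We prove that (1.3) is optimal when $\sigma/R$ is below a constant depending on $k$. To our knowledge, no bound of this kind was known even for $k=2$.

There are four further sections. Section 2 passes to a covering problem in dimension $k-1$ and proves the inequality behind (1.3). Section 3 contains the method, its analysis and the lower bound. Section 4 treats constraints on a product of functions. Section 5 discusses the scope of the results.

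## 2. Reduction to a Covering Problem in Dimension $k-1$

Put $d=k-1$. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $k$. The Euclidean norm is $|\cdot|$. Let

$$D_0=\operatorname{int}D,\qquad D_\varepsilon=\{v:\operatorname{dist}(v,\mathbb R^k\setminus\operatorname{int}D)\ge\varepsilon\}\quad(\varepsilon>0).$$

We assume $\varepsilon\le\sigma$, since a larger tolerance may be replaced by $\sigma$.

All points $T(x)+u$ lie in $[-2R,2R]^k$. Their membership in $D_\varepsilon$ is unchanged if $D$ is intersected with $[-3R,3R]^k$. If this intersection has empty interior, the reverse convex constraint is void and one subproblem suffices. Hence we assume that $D\subseteq[-3R,3R]^k$ and $\operatorname{int}D\ne\emptyset$.

Let $s(t)=\max_{v\in D}\langle t,v\rangle$. Then $v\notin\operatorname{int}D$ if and only if $\langle t,v\rangle\ge s(t)$ for some $t$ on the boundary of $[-1,1]^k$. Each of the $2k$ facets of this cube gives a *chart* $\theta\mapsto t(\theta)$, which inserts a fixed coordinate $\pm1$ into $\theta\in\mathbb R^d$. The charts differ only by signed permutations of the coordinates, so we write all arguments for $t(\theta)=(\theta,1)$. Set

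$$g(\theta)=s(t(\theta)),\qquad e_u(x,\theta)=\langle t(\theta),T(x)+u\rangle-g(\theta),\qquad \Theta=[-2,2]^d .$$

For $a\ge0$ consider the following problem of type (1.1):

$$\min\{f(x):x\in G,\ e_u(x,\theta)\ge-a\}.\tag{$L_{\theta,a}$}$$

A point $x$ is feasible for $(P_u)$ exactly when it is feasible for $(L_{\theta,0})$ for some chart and some $\theta\in[-1,1]^d$. This is the reduction of [19, Theorem 2.1] in other coordinates.

We shall cover $[-1,1]^d$ by sets on which $g$ is nearly affine. For $\delta>0$ let $g_\delta=g+\frac\delta2|\cdot|^2$ and

$$
\begin{aligned}
B_\delta(\theta)&=\{z: g_\delta(\theta+z)+g_\delta(\theta-z)-2g_\delta(\theta)\le\delta\}\\
&=\{z:g(\theta+z)+g(\theta-z)-2g(\theta)\le\delta(1-|z|^2)\}.
\end{aligned}
$$

This is a convex body, symmetric about $0$. It lies in the unit ball and increases with $\delta$. It is a functional form of a Macbeath region, and the next lemma adapts standard properties of such regions (see [6], and [1] for their use in hierarchical covers). For a convex function $\gamma:\mathbb R^d\to\mathbb R$ we write

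$$\partial_\delta\gamma(\theta)=\{p:\gamma(\theta+z)\ge\gamma(\theta)+\langle p,z\rangle-\delta\ \ \forall z\}.$$

**LEMMA 2.1.** *Let $B=B_\delta(\theta)$.*

(i) *There is an affine function $\ell$ with $0\le g-\ell\le\delta$ on $\theta+B$.*

(ii) *If $\theta'\in\theta+\frac12B$, then $\frac14B\subseteq B_\delta(\theta')\subseteq4B$.*

(iii) $\operatorname{vol}B\cdot\operatorname{vol}\partial_\delta g_\delta(\theta)\gtrsim\delta^d$.

*Proof.* (i) Let $\ell$ support $g$ at $\theta$. For $z\in B$ the two numbers $(g-\ell)(\theta\pm z)$ are nonnegative and have sum at most $\delta$.

(ii) Subtract from $g_\delta$ an affine function supporting it at $\theta$, and call the result $\psi$. Then $\psi\ge0$, $\psi(\theta)=0$, $\psi\le\delta$ on $\theta+B$, and $\psi(\theta')\le\delta/2$. Second differences are convex in $z$ and vanish at $z=0$.

If $z\in\frac12B$, then $\theta'\pm z\in\theta+B$. The second difference at $\theta'$ is therefore at most $2\delta$, and $z/2\in B_\delta(\theta')$.

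Conversely, let $z\in B_\delta(\theta')$. Then $\psi(\theta'+z)+\psi(\theta'-z)\le2\delta$. The point $\theta''=3\theta-2\theta'$ lies in $\theta+B$, and $\theta\pm\frac23z=\frac23(\theta'\pm z)+\frac13\theta''$. Hence $\psi(\theta+\frac23z)+\psi(\theta-\frac23z)\le2\delta$, and $z/3\in B$.

(iii) The compact convex set $P=\partial_\delta\psi(\theta)$ is a translate of $\partial_\delta g_\delta(\theta)$. It has $0$ in its interior, because $\psi(\theta+z)\ge\frac\delta2|z|^2$. By [15, Section 23],

$$\max_{p\in P}\langle p,z\rangle=\inf_{\lambda>0}\frac{\psi(\theta+\lambda z)+\delta}{\lambda}.$$

If $z\notin B$, then $\psi(\theta+z)>\delta/2$ after a possible change of sign of $z$. The quotient is then at least $\delta/2$ for $\lambda\ge1$ and at least $\delta$ for $\lambda\le1$. So $B$ contains every $z$ with $\max_{p\in P}|\langle p,z\rangle|<\delta/2$.

By John's theorem there is an ellipsoid $E$ centred at $0$ with $\operatorname{vol}E\le\operatorname{vol}P$ and $P\subseteq P-P\subseteq2dE$. Thus $B\supseteq\frac{\delta}{4d}E^\circ$. The product $\operatorname{vol}E\cdot\operatorname{vol}E^\circ$ depends only on $d$, which proves (iii). $\square$

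We now come to the inequality that controls the average over $u$. Think of the points of a cube as being presented in order of decreasing value of an arbitrary function $\varphi$.

**DEFINITION 2.1.** Let $\varphi:Q_\sigma\to[-\infty,+\infty]$. A point $u\in Q_\sigma$ is a *$\delta$-record for $\theta$* if

$$\langle t(\theta),u'-u\rangle\le\delta\quad\text{for all }u'\in Q_\sigma\text{ with }\varphi(u')\ge\varphi(u).$$

For one particular $\theta$ every point may be a record. In the mean square over $\theta$, however, records are rare. The proof integrates the Hessian determinant of a logarithmic Laplace transform, a device used by Klartag [11] for a single convex body. Here it is applied to an increasing family of measures.

**THEOREM 2.1.** *For all $\sigma,\delta>0$ and every $\varphi$ there is a closed set $W\subseteq\Theta\times\mathbb R^k$ whose section $W_\theta$ contains all $\delta$-records for $\theta$, for each $\theta\in\Theta$, and*

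$$\int_\Theta(\operatorname{vol}W_\theta)^2\,d\theta\lesssim\delta^{k-1}\sigma^{k+1}.\tag{2.1}$$

*Proof.* If $\delta>\sigma$, take $W=\Theta\times Q_\sigma$. Otherwise rescale so that $\delta=1\le\sigma$.

Consider the cubes $p+[0,1]^k$, $p\in\mathbb Z^k$, that meet $Q_\sigma$. Their number is $N\lesssim\sigma^k$. Say that one cube dominates another if every value of $\varphi$ in the second is at most some value of $\varphi$ in the first. This relation is transitive and total. Number the corners $p_1,\dots,p_N$ so that earlier cubes dominate later ones, and put

$$J(\theta)=\{j:\langle t(\theta),p_i-p_j\rangle\le2k\ \text{ for all }i\le j\}.$$

On $\Theta$ we have $\|t(\theta)\|_1\le2k-1$. Hence a cube containing a $1$-record for $\theta$ has its index in $J(\theta)$. Let $W_\theta$ be the union of the cubes with indices in $J(\theta)$. Then $W$ is closed and $\operatorname{vol}W_\theta=|J(\theta)|$.

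Write $p_i=(\bar p_i,q_i)\in\mathbb Z^d\times\mathbb Z$. For $\tau\in[1,N]$ let $w_i(\tau)=\min\{1,\max\{0,\tau-i+1\}\}$ and

$$\rho_\tau=\sum_i w_i(\tau)\exp(q_i)\,\mathbf 1_{\bar p_i+[0,1)^d},\qquad \Phi(\theta,\tau)=\log\int_{\mathbb R^d}\exp\langle\theta,y\rangle\,\rho_\tau(y)\,dy .$$

The gradient $\nabla\Phi$ and the Hessian $H$ with respect to $\theta$ are the mean and the covariance matrix of the probability density

$$\mu(y)=\exp(\langle\theta,y\rangle-\Phi)\,\rho_\tau(y).$$

The function $\Phi$ is continuous, strictly convex in $\theta$, strictly increasing in $\tau$, and smooth for $\tau\notin\mathbb Z$. On $\Theta\times[1,N]$ we have $|\Phi|\lesssim\sigma$ and $|\nabla\Phi|\lesssim\sigma$.

Let $j\in J(\theta)$, $j\ge2$, and $j-1<\tau<j$. Only $w_j$ varies there, so

$$\partial_\tau\Phi\gtrsim\exp(\langle t(\theta),p_j\rangle-\Phi).$$

For $\bar p\in\mathbb Z^d$ and $y\in\bar p+[0,1)^d$,

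$$\mu(y)\lesssim\sum_{i\le j,\ \bar p_i=\bar p}\exp(\langle t(\theta),p_i\rangle-\Phi).$$

The numbers $\langle t(\theta),p_i\rangle$ in this sum differ by nonzero integers and are at most $\langle t(\theta),p_j\rangle+2k$. Summing a geometric series gives $\sup\mu\lesssim\partial_\tau\Phi$.

By Markov's inequality the ellipsoid $\{y:\langle H^{-1}(y-\nabla\Phi),y-\nabla\Phi\rangle\le2d\}$ has $\mu$-mass at least $\frac12$. Its volume is a constant times $(\det H)^{1/2}$. Therefore

$$\partial_\tau\Phi\cdot(\det H)^{1/2}\gtrsim1\qquad(j-1<\tau<j).$$

Integrating over these intervals and applying the Cauchy–Schwarz inequality, we obtain

$$(|J(\theta)|-1)^2\lesssim\int_1^N\partial_\tau\Phi\,d\tau\int_1^N\partial_\tau\Phi\,\det H\,d\tau\lesssim\sigma\int_1^N\partial_\tau\Phi\,\det H\,d\tau.\tag{2.2}$$

Finally consider the map

$$\Psi(\theta,\tau)=(\nabla\Phi,\ \Phi-\langle\theta,\nabla\Phi\rangle)\in\mathbb R^k .$$

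Its value consists of the coefficients of the affine function supporting $\Phi(\cdot,\tau)$ at $\theta$. For $\tau<\tau'$ we have $\Phi(\cdot,\tau)<\Phi(\cdot,\tau')$ everywhere, so no affine function supports both. Together with strict convexity, this shows that $\Psi$ is injective.

The differential of the last coordinate of $\Psi$ is $\partial_\tau\Phi\,d\tau-\langle\theta,d\nabla\Phi\rangle$. Hence the Jacobian determinant of $\Psi$ is $\partial_\tau\Phi\det H$. The image of $\Theta\times[1,N]$ lies in a cube of side $\lesssim\sigma$, and a change of variables gives

$$\int_\Theta\int_1^N\partial_\tau\Phi\,\det H\,d\tau\,d\theta\lesssim\sigma^k .$$

With (2.2) this yields $\int_\Theta|J(\theta)|^2d\theta\lesssim\sigma^{k+1}$, which is (2.1). $\square$

**COROLLARY 2.1.** (i) *Let $\gamma:\mathbb R^d\to\mathbb R$ be convex, let $\delta,r>0$, and suppose $\partial_\delta\gamma(\theta)\subseteq[-r,r]^d$ for all $\theta\in\Theta$. Then*

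$$\int_\Theta(\operatorname{vol}\partial_\delta\gamma(\theta))^2d\theta\lesssim(\delta r)^d.\tag{2.3}$$

(ii) *For $0<\delta\le R$,*

$$\int_\Theta(\operatorname{vol}B_\delta(\theta))^{-2}d\theta\lesssim(R/\delta)^d.\tag{2.4}$$

*Proof.* (i) On $Q_r$ put $\varphi(p,q)=-q-\gamma^*(p)$, where $\gamma^*$ is the conjugate function. If $p\in\partial_\delta\gamma(\theta)$ and $\varphi(p',q')\ge\varphi(p,q)$, then

$$\langle\theta,p'\rangle+q'\le\gamma(\theta)+\gamma^*(p')+q'\le\gamma(\theta)+\gamma^*(p)+q\le\langle\theta,p\rangle+q+\delta .$$

So all points of $\partial_\delta\gamma(\theta)\times[-r,r]$ are $\delta$-records for $\theta$. Now (2.3) follows from (2.1).

(ii) Testing the definition of $\partial_\delta$ with the signed unit vectors shows that $\partial_\delta g_\delta(\theta)\subseteq[-7R,7R]^d$ on $\Theta$. Combine (i) with Lemma 2.1(iii). $\square$

## 3. A Solution Method

We use the notion of approximate solution from [19].

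**DEFINITION 3.1.** A point $x\in G$ is *$(\eta,\varepsilon)$-optimal* for $(P_u)$ if $T(x)+u\notin D_\varepsilon$ and $f(x)\le\inf(P_u)+\eta$, where $\inf\emptyset=+\infty$. To *solve a subproblem with error $\eta$* means to return a feasible point whose value is within $\eta$ of its minimum, or to report correctly that it is infeasible.

In [19] any closed subset of $\operatorname{int}D$ may serve as $D_\varepsilon$. Our choice loses nothing, because such a set meets the compact set $T(G)+u$ inside one of our sets $D_\varepsilon$ with $\varepsilon>0$.

A *$\delta$-cell with centre $\theta$* is a polytope $\theta+\Pi$, where $\Pi=\operatorname{conv}\{\pm z_1,\dots,\pm z_d\}$ and

$$\tfrac1{2d}B_\delta(\theta)\subseteq\Pi\subseteq\tfrac12B_\delta(\theta).\tag{3.1}$$

Such a cell exists: choose $z_1,\dots,z_d\in\frac12B_\delta(\theta)$ with the largest determinant and use Cramer's rule. Put

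$$\delta_j=2^{-j}\sigma,\qquad\eta_j=\frac{\eta}{3(j+1)(j+2)}\qquad(j=0,1,\dots).$$

**ALGORITHM 3.1.**

*Initialization.* In each chart let $\Omega_0:=[-1,1]^d$. Set $\lambda_{-1}:=+\infty$ and $j:=0$.

*Iteration $j$.*

*Step j.a.* In each chart, as long as some point of $\Omega_j$ is not covered by the cells created in this iteration, create a $\delta_j$-cell centred at such a point.

*Step j.b.* At every vertex $\theta$ of every new cell, solve $(L_{\theta,0})$ and $(L_{\theta,\delta_j})$ with error $\eta_j$. Let $\bar x$ be the best point returned so far, in any chart, by a problem $(L_{\theta,0})$. Put $U_j:=f(\bar x)$, or $U_j:=+\infty$ if there is no such point.

*Step j.c.* Let $\beta_j$ be $\min\{\lambda_{j-1},U_j-\eta_j\}$, rounded down to an integer multiple of $\eta_j$ if it is finite and $\eta>0$. Put $\lambda_j:=\beta_j-\eta_j$. A new cell *survives* if, at one of its vertices $\theta$, the point returned for $(L_{\theta,\delta_j})$ has value less than $\beta_j$. In each chart let $\Omega_{j+1}$ be the part of $\Omega_j$ covered by surviving cells.

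*Step j.d.* If no cell survives, stop and return $\bar x$, or report infeasibility if $U_j=+\infty$. Otherwise, if $\delta_j<\varepsilon$, stop and return the best point $\hat x$ obtained from the problems $(L_{\theta,\delta_j})$ of this iteration. Otherwise go to iteration $j+1$.

*Comments*

Since $U_j$ is nonincreasing and $\lambda_j\ge\min\{\lambda_{j-1},U_j\}-3\eta_j$, we have

$$U_j-\eta\le\lambda_j\le\beta_j\le\lambda_{j-1}.\tag{3.2}$$

By Lemma 2.1(i), on a $\delta$-cell $A$ the function $e_u(x,\cdot)$ lies below an affine function and within $\delta$ of it. Hence

$$e_u(x,\theta)\le\delta+\max\{e_u(x,\theta'):\theta'\text{ a vertex of }A\}\qquad(\theta\in A).\tag{3.3}$$

The discarded directions satisfy

$$f(x)<\lambda_j\ \Longrightarrow\ e_u(x,\theta)<0\quad\text{for all }\theta\in[-1,1]^d\setminus\Omega_{j+1}.\tag{3.4}$$

Indeed, such a $\theta$ lies in a cell that failed to survive in some iteration $i\le j$. If $e_u(x,\theta)\ge0$, then by (3.3) $x$ is feasible for $(L_{\theta',\delta_i})$ at a vertex $\theta'$ of this cell. The value returned there is at most $f(x)+\eta_i<\lambda_i+\eta_i=\beta_i$, so the cell would have survived.

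In every chart we also have

$$f(x)<\beta_j\ \Longrightarrow\ e_u(x,\theta)\le2\delta_j\quad\text{for all }\theta\in\Theta.\tag{3.5}$$

To see this, note that $f(x)<U_j-\eta_j$. So $x$ is infeasible for every problem $(L_{\theta,0})$ solved so far, and (3.3) gives $e_u(x,\cdot)\le\delta_j$ on $\Omega_j$. On the rest of $[-1,1]^d$ we apply (3.4) with $j-1$. As this holds in all charts, homogeneity gives $\langle t,T(x)+u\rangle-s(t)\le\delta_j\|t\|_\infty$ for all $t$. This implies (3.5).

If no cell survives, then (3.4) and (3.2) give $\inf(P_u)\ge\lambda_j\ge U_j-\eta$. Thus either $\bar x$ is $(\eta,0)$-optimal, or $U_j=+\infty$ and $(P_u)$ is infeasible.

If the algorithm returns $\hat x$, then $T(\hat x)+u$ is within $\delta_j<\varepsilon$ of a halfspace disjoint from $\operatorname{int}D$. Let $x$ be feasible for $(P_u)$, say $e_u(x,\theta)\ge0$ with $\theta\in[-1,1]^d$. If $\theta\in\Omega_j$, then $f(\hat x)\le f(x)+\eta_j$ by (3.3). Otherwise $f(x)\ge\lambda_{j-1}\ge\beta_j>f(\hat x)$ by (3.4). So $\hat x$ is $(\eta,\varepsilon)$-optimal.

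We turn to the number of subproblems. It may depend on choices left open in the algorithm and in the subproblem solver. The following bounds hold for all such choices.

**THEOREM 3.1.** *Let $0\le\varepsilon\le\sigma\le R$ and $\eta\ge0$, and let $m$ be given by* (1.2).

(i) *For every $u\in Q_\sigma$, if Algorithm 3.1 stops, it returns an $(\eta,\varepsilon)$-optimal point or correctly reports infeasibility. If $\varepsilon>0$, it stops after $O((R/\varepsilon)^{(k-1)/2})$ subproblems.*

(ii) *If $m<\infty$, the number of subproblems is at most a Borel function $N(u)$ with*

$$\frac1{\operatorname{vol}Q_\sigma}\int_{Q_\sigma}N(u)\,du=O\Big(\Big(\frac R\sigma\Big)^{(k-1)/2}\log(2+m)\Big).$$

(iii) *If $\varepsilon=0$ and $\eta>0$, the algorithm stops for almost every $u$, even if $f$ is unbounded above.*

*The implied constants depend only on $k$.*

*Proof.* Correctness was shown above. Let $N_j(u)$ be the number of cells created in iteration $j$, with $N_j(u)=0$ if this iteration is not reached. Each cell costs $4d$ subproblems.

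*Packing.* Put $c=1/(40d)$, and call $\theta+cB_\delta(\theta)$ the *core* of a $\delta$-cell with centre $\theta$. The cores created in one chart and one iteration are disjoint. Indeed, suppose that $\zeta$ lies in the cores with centres $\theta$ and $\theta'$, where $\theta'$ was chosen later. Lemma 2.1(ii) gives $B_\delta(\theta')\subseteq4B_\delta(\zeta)\subseteq16B_\delta(\theta)$. Hence $\theta'-\theta\in17cB_\delta(\theta)$, and by (3.1) the point $\theta'$ was already covered.

By the same lemma, the integral of $1/\operatorname{vol}B_\delta(\zeta)$ over a core is at least $(c/4)^d$. Therefore

$$N_j(u)\lesssim\sum_{\text{charts}}\ \int_{\text{cores of iteration }j}\frac{d\zeta}{\operatorname{vol}B_{\delta_j}(\zeta)}.\tag{3.6}$$

All cores lie in $\Theta$. So (2.4) and the Cauchy–Schwarz inequality give

$$N_j(u)\lesssim(R/\delta_j)^{d/2}.\tag{3.7}$$

In particular Step j.a is finite. Only iterations with $\delta_j\ge\varepsilon/2$ are reached, and summing (3.7) proves (i).

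*Surviving cells.* Fix $j$ and a chart, and write $\delta=\delta_j$. Consider a surviving cell with centre $\theta$, and let $B=B_\delta(\theta)$. There are a vertex $\theta'\in\theta+\frac12B$ and a point $x$ with $f(x)<\beta_j$ and $e_u(x,\theta')\ge-\delta$.

With $\ell$ from Lemma 2.1(i), the function $a=e_u(x,\cdot)+g-\ell$ is affine. It satisfies $a(\theta')\ge-\delta$, and $a\le3\delta$ on $\theta+B$ by (3.5). For $\zeta\in\theta+B$ it follows that

$$a(\theta)=2a(\theta')-a(2\theta'-\theta)\ge-5\delta,\qquad a(\zeta)=2a(\theta)-a(2\theta-\zeta)\ge-13\delta .$$

Thus $e_u(x,\zeta)\ge-14\delta$ on $\theta+B$.

Every centre $\theta''$ of iteration $j+1$ lies in such a surviving cell. Since $B_{\delta/2}(\theta'')\subseteq B_\delta(\theta'')\subseteq4B$, its core lies in $\theta+(\frac12+4c)B\subseteq\theta+B$. Consequently, for every $\zeta$ in a core of iteration $j+1$ there is an $x\in G$ with

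$$f(x)<\beta_j\quad\text{and}\quad e_u(x,\zeta)\ge-14\delta.\tag{3.8}$$

*A bound independent of the scale.* Define on $Q_\sigma$

$$\varphi(u)=\inf\{f(x):x\in G,\ e_u(x,\theta)>2\delta\text{ for some }\theta\in\Theta\}.$$

This function does not depend on the run of the algorithm. By (3.5), every run at $u$ has $\beta_j\le\varphi(u)$.

Let $\zeta$ and $x$ be as in (3.8), and suppose $\varphi(u')\ge\varphi(u)$. Then $f(x)<\varphi(u')$, so $e_{u'}(x,\zeta)\le2\delta$. Hence

$$\langle t(\zeta),u'-u\rangle=e_{u'}(x,\zeta)-e_u(x,\zeta)\le16\delta.\tag{3.9}$$

Thus $u$ is a $16\delta$-record for $\zeta$. Let $W$ be the corresponding set from Theorem 2.1. By (3.6), the contribution of this chart to $N_{j+1}(u)$ is at most a constant times the Borel function

$$\int_\Theta\frac{\mathbf 1[u\in W_\zeta]}{\operatorname{vol}B_{\delta/2}(\zeta)}\,d\zeta.\tag{3.10}$$

By Fubini's theorem, the Cauchy–Schwarz inequality, (2.1) and (2.4), its mean over $Q_\sigma$ is

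$$\lesssim\ \sigma^{-k}\,\big(\delta^d\sigma^{k+1}\big)^{1/2}\,(R/\delta)^{d/2}=(R/\sigma)^{d/2}.\tag{3.11}$$

*A bound at fine scales.* Let $m_j$ be the number of nonempty sets $K=\{x\in G:f(x)<\beta\}$, where $\beta$ ranges over $\eta_j\mathbb Z\cup\{+\infty\}$ if $\eta>0$, and over $\mathbb R\cup\{+\infty\}$ if $\eta=0$. Then

$$m_j\le\min\{|f(G)|,\ 2+F/\eta_j\}.$$

For each such $K$ consider the compact convex set

$$M_K=\{u\in Q_\sigma:e_u(x,\theta)\le2\delta\ \text{ for all }x\in K,\ \theta\in\Theta\}.$$

If it is nonempty, put

$$\gamma_K(\zeta)=\max_{u\in M_K}\langle t(\zeta),u\rangle,\qquad C_K(\zeta)=\{u\in M_K:\langle t(\zeta),u\rangle\ge\gamma_K(\zeta)-16\delta\}.$$

In a run at $u$ take $K=\{f<\beta_j\}$. Then $u\in M_K$ by (3.5), and (3.9) holds for all $u'\in M_K$. So $u\in C_K(\zeta)$ whenever $\zeta$ lies in a core of iteration $j+1$. We may therefore replace $W_\zeta$ in (3.10) by $\bigcup_KC_K(\zeta)$.

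The projection of $C_K(\zeta)$ to the first $d$ coordinates lies in $\partial_{16\delta}\gamma_K(\zeta)\subseteq[-\sigma,\sigma]^d$, and its fibres have length at most $16\delta$. By (2.3),

$$\Big(\int_\Theta(\operatorname{vol}C_K(\zeta))^2d\zeta\Big)^{1/2}\lesssim\delta(\delta\sigma)^{d/2}=\frac\delta\sigma\big(\delta^d\sigma^{k+1}\big)^{1/2}.$$

Summing over $K$ gives (3.11) with the additional factor $m_j\delta/\sigma=m_j2^{-j}$. Altogether, $N_{j+1}$ has a Borel majorant with mean

$$\lesssim(R/\sigma)^{d/2}\min\{1,\ m_j2^{-j}\}.\tag{3.12}$$

*Summation.* By (3.7), $N_0\lesssim(R/\sigma)^{d/2}$. If $m=\sigma/\varepsilon$, there are at most $2+\log_2m$ iterations, and (ii) follows from (3.12). Otherwise $m_j\lesssim(j+1)^2(m+1)$, and

$$\sum_{j\ge0}\min\{1,(j+1)^2(m+1)2^{-j}\}\lesssim\log(2+m).$$

This proves (ii).

For (iii), recall that $\beta_j$ is nonincreasing. So for each run there is an integer $b\ge\min_Gf$ that bounds all its finite $\beta_j$ from above. For fixed $b$, such runs involve at most $2+(b-\min_Gf)/\eta_j$ nonempty sets $K$ in iteration $j$. The proof of (3.12) bounds their total number of cells by an integrable function of $u$. An infinite run creates a cell in every iteration, so for fixed $b$ it can occur only on a null set. Taking the union over $b$ proves (iii). $\square$

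**REMARK 3.1.** The construction of the cells involves only the support function of $D$ and takes place in $\mathbb R^{k-1}$. The factor $1/(2d)$ in (3.1) may be replaced by any smaller positive constant depending on $k$, with $c$ reduced accordingly. A rough approximation of $B_\delta(\theta)$ therefore suffices. For $k=2$ the cells are intervals.

We now show that the bound in (ii) cannot be improved. Consider any method, possibly randomized, that knows $D$, $u$ and all numerical parameters. It learns about $G,f,T$ only from subproblems (1.1), for each of which it receives an arbitrary exact minimizer $x$ together with $f(x)$ and $T(x)$, or a report of infeasibility.

**THEOREM 3.2.** *Let $D$ be the ball of radius $R/2$ about $0$, and let $0<\sigma\le R/(24\sqrt k)$. Let $m\ge2$ be an integer, $F>0$, $0\le\varepsilon\le\sigma/m$ and $0\le\eta<F/m$. Suppose that a method returns an $(\eta,\varepsilon)$-optimal point with probability at least $2/3$ for every $u\in Q_\sigma$ and every feasible instance with $T(G)\subseteq[-R,R]^k$ and $f(G)\subseteq\{0,F/m,\dots,F\}$. Then there is one such instance on which, for every $u\in Q_\sigma$, its expected number of subproblems is*

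$$\gtrsim(R/\sigma)^{(k-1)/2}\log m .$$

*Proof.* Put $\rho=R/2$, $b=3\sqrt k\,\sigma\le\rho/4$ and $\tau=b/m$. Let $G=\{v\in\mathbb R^k:|v|\le R\}\times\{0\}$, let $T$ be the projection of $\mathbb R^{k+1}$ to the first $k$ coordinates, and let

$$f(v,0)=\frac Fm\min\Big\{m,\ \max\Big\{0,\ \Big\lceil\frac{|v|-\rho+b}{\tau}\Big\rceil\Big\}\Big\}.$$

This function is lower semicontinuous and nondecreasing in $|v|$.

Fix $u$. Put $r=\rho-|u|-\varepsilon\in(\rho-b,\rho]$, and let $a\ge F/m$ be the value of $f$ at radius $r$. Every $x\in G$ with $T(x)+u\notin D_\varepsilon$ has $|T(x)|\ge r$, hence $f(x)\ge a$. Since $\varepsilon\le\tau$, every $x$ with $|T(x)|\le\rho-|u|-2\tau$ has $f(x)\le a-F/m$.

For a unit vector $\omega$, form a second instance by adding to $G$ the isolated point $(\rho\omega-u,1)$ with value $a-F/m$. This point is feasible and $\eta<F/m$. So no output is correct for both instances.

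Answer each subproblem of the second instance as in the first whenever that answer is still correct. Regard a subproblem as a halfspace condition on $T(x)+u$. The answers can differ only if the halfspace contains $\rho\omega$ and misses the ball with centre $u$ and radius $\rho-|u|-2\tau>0$. In this case we say that the halfspace *reveals* $\omega$. Run the method on both instances with the same random bits. If $\omega$ is not revealed, the two runs coincide and one of them fails. Hence, on the first instance, each $\omega$ is revealed with probability at least $1/3$.

Write $u=|u|\nu_0$ with $|\nu_0|=1$, and put $w(\nu)=(4/m+|\nu-\nu_0|^2)^{1/2}$. Suppose the halfspace $\{v:\langle\nu,v\rangle\ge h\}$ with $|\nu|=1$ reveals $\omega$. Then

$$\rho-\tfrac\rho2|\omega-\nu|^2=\rho\langle\nu,\omega\rangle\ge h>\langle\nu,u\rangle+\rho-|u|-2\tau\ge\rho-\tfrac b2w(\nu)^2 .$$

So $|\omega-\nu|\le(b/\rho)^{1/2}w(\nu)\le\frac12w(\nu)$. As $w$ is $1$-Lipschitz, $w(\omega)\ge\frac12w(\nu)$.

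Give the unit sphere the measure with density $w^{-d}$ relative to surface measure. By the last two estimates, the set revealed by one halfspace has measure $\lesssim(b/\rho)^{d/2}\lesssim(\sigma/R)^{d/2}$. The whole sphere has measure

$$\gtrsim\int_0^1\frac{y^{d-1}\,dy}{(4/m+y^2)^{d/2}}\gtrsim\log m .$$

In expectation at least one third of this measure is revealed, which proves the bound. $\square$

Whenever the minimum in (1.2) is finite and at least $3$, the hypotheses on $\varepsilon$, $\eta$ and the number of values of $f$ are met by its integer part minus one. Thus the lower bound matches (1.3) whichever of the three terms is the smallest.

## 4. Reverse Convex Programs Dealing with a Product of Convex Functions

The principal example in [19] is a constraint on the product of two functions. We consider $k$ factors:

$$\min\Big\{f(x):x\in G,\ \prod_{i=1}^k(T_i(x)+u_i)\le1\Big\},\tag{4.1}$$

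where $\sigma\le T_i\le R$ on $G$. All factors are nonnegative. So (4.1) is $(P_u)$ with the closed convex set $D=\{v\in\mathbb R^k_+:\prod_iv_i\ge1\}$.

Suppose that $G$, $f$ and the $T_i$ are convex. Algorithm 3.1 uses vectors $t$ with entries of both signs, for which (1.1) need not be convex. To avoid this, replace $G$ by the compact convex set

$$G'=\{(x,v):x\in G,\ T_i(x)\le v_i\le R,\ i=1,\dots,k\}$$

and $T$ by the linear map $(x,v)\mapsto v$. The product is nondecreasing in each factor, so the feasible points $x$ are unchanged. Every subproblem is now a convex program. Theorem 3.1 with $\varepsilon=0$ gives the following result.

**COROLLARY 4.1.** *Let $G,f,T_1,\dots,T_k$ in* (4.1) *be convex, let $F<\infty$, and let $\eta>0$. For almost every $u\in Q_\sigma$, Algorithm 3.1 finds an exactly feasible point of* (4.1) *with value within $\eta$ of the minimum, or detects infeasibility. The mean number of convex programs solved is*

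$$O\big((R/\sigma)^{(k-1)/2}\log(2+F/\eta)\big).$$

*If $G$ is a polytope and $f,T$ are affine, these are linear programs.*

The last case includes the two-factor problem, which is NP-hard in the worst case [12]. After averaging over the two constant terms, the number of linear programs grows only linearly with the number of correct digits required.

**EXAMPLE 4.1.** Let $G$ be any nonempty subset of $\{0,1\}^n$, and take $\eta=\varepsilon=0$ without passing to $G'$. Since $|f(G)|\le2^n$, Algorithm 3.1 solves (4.1) exactly with a mean number $O(n(R/\sigma)^{(k-1)/2})$ of exactly solved subproblems. For $G=\{0,1\}^n$, affine data and $k=2$, this is a mean number $O(n\sqrt{R/\sigma})$ of ordinary knapsack problems. If $f$ is integer valued, the factor $n$ may be replaced by $\log(2+F)$.

## 5. Discussion

Theorem 3.1(i) with $u=0$ recovers finite solvability as in [19], in every dimension and with the known worst-case order. The new statements are parts (ii) and (iii), the inequality (2.1) on which they rest, and the matching lower bound.

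The averaging cannot be omitted. Taking $m=2$, $\sigma=2\varepsilon$ and $u=0$ in Theorem 3.2 shows that, for small $\varepsilon$, a single instance can require order $(R/\varepsilon)^{(k-1)/2}$ subproblems. Taking $\varepsilon=0$ and letting $\sigma\to0$ shows that no bound in terms of $R$ and $F/\eta$ holds for exact feasibility at a prescribed $u$. By Theorem 3.1(ii) and Markov's inequality, however, the translations that cost more than $A$ times the bound (1.3) fill at most a fraction $1/A$ of the cube, for every instance.

We have counted subproblems, and make no claim about the bit complexity of the auxiliary computations in $\mathbb R^{k-1}$. The constants have not been optimized in $k$. For $\eta>0$ our subproblems are solved somewhat more accurately than those of [19], with error $\eta/(3(j+1)(j+2))$ in iteration $j$. We do not know whether (1.3) remains valid when all subproblems are solved with one fixed error of order $\eta$.
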